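# Minimax estimation in the deconvolution problem with equally smooth kernel and solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blurred signal is observed in stationary Gaussian noise multiplied by $\epsilon h$, $h\in L_2(\mathbb R)$. Ermakov's minimax theorems for supersmooth signals exclude the case in which the kernel and the signal class have the same exponential order $\beta$. Under regular variation and smoothness assumptions, we find the exact asymptotics of the minimax $L_2$-risk in this case. For $\beta<1$, Pinsker's filter is asymptotically minimax. For $\beta\ge1$ and a class of subexponential weights, the constant is the minimax risk of a fixed problem of analytic continuation. If moreover $\beta>1$ and $h$ decreases faster than any power, this constant does not depend on $h$. The same family of constants appears, with a new exponent in the rate, when the noise is white and the kernel, the class and the weight are all Gaussian, up to a threshold at which the risk vanishes.

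## 1. Introduction and main results

### 1.1. Introduction

A real function $x$ is to be recovered from
$$Y(t)=(a*x)(t)+\epsilon h(t)\zeta(t),\qquad t\in\mathbb R. \tag{1}$$
The kernel $a$ and the weight $h$ are known, and $\zeta$ is a centered stationary Gaussian process, possibly generalized, with known spectral density $R$. Fourier transforms $\int e^{2\pi i\omega t}z(t)\,dt$ are denoted by capital letters or by hats, and $\|\cdot\|$ is the $L_2$-norm. We study
$$\rho_\epsilon=\inf_{x^*}\sup_{x\in Q}\mathbf E\|x^*-x\|^2,\qquad Q=\Big\{x:\int B^2|X|^2\,d\omega\le1\Big\},$$
as $\epsilon\to0$. The infimum is over all estimators.

Sharp minimax theory on ellipsoids goes back to Pinsker [13]. Ermakov developed it for deconvolution in stationary noise [7] and for model (1) with finite smoothness [8]. In [9] he considered $\ln B$ and $-\ln A$ regularly varying with indices $\beta$ and $\gamma$. Theorem 1.1 there concerns $\beta>\gamma$, where the variance dominates, and Theorem 1.2 concerns $\gamma>\beta$, where the bias dominates. The case $\beta=\gamma$ is not treated.

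For $\beta=\gamma=1$, sharp results are known in sequence models with independent errors. Golubev and Khasminskii [10] showed that asymptotically minimax estimators are then in general nonlinear, and adaptation was studied in [3, 14]. In density deconvolution, Butucea and Tsybakov [1] found exact constants when the bias dominates. Lacour [11] gave upper bounds on the rate for equal orders.

We treat $\beta=\gamma$ in model (1). Bias and variance now have the same order, and both come from a frequency band of width about $\omega^{1-\beta}$. For $\beta\ge1$ the weight makes the noise strongly correlated across this band, so the results for independent errors do not apply. We whiten the noise by an outer function, as in Szegő–Krein prediction theory [6]. We take this function in a strip, which leaves the smoothness constraint unchanged and moves the weight into the loss. No result of [9] is used.

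The kernel, the class and the noise satisfy the following conditions.

**A.** The functions $A,B$ are even, positive and continuous, and they are $C^2$ for large $\omega$. The functions
$$\kappa=-\frac{(\ln A)'}{2\pi},\qquad \lambda=\frac{(\ln (B/A))'}{2\pi}$$
are positive for large $\omega$. For some $\beta>0$ and $\theta\in(0,1)$, as $\omega\to\infty$,
$$\omega\kappa'/\kappa\to\beta-1,\qquad \omega\lambda'/\lambda\to\beta-1,\qquad \kappa/\lambda\to\theta .$$

**R.** The function $R$ is even, positive, continuous, bounded, and regularly varying at infinity with index $-\alpha\le0$.

### 1.2. Main results. Minimax estimation

Let $\omega_\epsilon$ be the largest root of
$$\epsilon^2R(\omega)B^2(\omega)A^{-2}(\omega)=1. \tag{2}$$
Put $A_\epsilon=A(\omega_\epsilon)$, $B_\epsilon=B(\omega_\epsilon)$, $\lambda_\epsilon=\lambda(\omega_\epsilon)$ and $\theta_\epsilon=\kappa(\omega_\epsilon)/\lambda_\epsilon$. Fix an integer $d>\alpha+1$.

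**H1.** The function $h$ is positive and $C^d$, and $h,h^{(d)}\in L_2$.

**Theorem 1.1.** *Assume A, R, H1 and $\beta<1$. Put*
$$z_\epsilon=\frac{2\pi(1+\theta)\lambda_\epsilon}{(1-\theta)\|h\|^2},\qquad \omega_{1}=\omega_\epsilon+\frac{\ln z_\epsilon}{4\pi\lambda_\epsilon}.$$
*Then*
$$\rho_\epsilon\sim\theta^{-1}B^{-2}(\omega_1)\sim\theta^{-1}z_\epsilon^{\theta_\epsilon-1}B_\epsilon^{-2},$$
*and the filter $A^{-1}(1-B/B(\omega_1))_+$ is asymptotically minimax.*

For $\beta\ge1$ we need a limit problem. Let $\mathcal H$ be the Hardy space of the strip $0<\operatorname{Im}z<1$, with squared norm $\int(1+e^{4\pi v})|\hat f(v)|^2dv$. Let $\mathcal F=\{f\in\mathcal H:\|f(\cdot+i)\|\le1\}$. Suppose that we observe
$$dZ(\tau)=f(\tau)\,d\tau+dW(\tau),\qquad\tau\in\mathbb R, \tag{3}$$
where the real and imaginary parts of $W$ are independent standard Wiener processes. For a measure $\mu$ put
$$M(\theta,\mu)=\inf_{f^*}\sup_{f\in\mathcal F}\mathbf E\int|f^*(\tau)-f(\tau+i\theta)|^2\mu(d\tau),\qquad M_0(\theta)=M(\theta,\delta_0).$$
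Thus $M_0(\theta)$ is the minimax risk of estimating the single number $f(i\theta)$.

The Poisson kernel of the lower side of the strip is
$$P_\theta(r)=\frac{\sin\pi\theta}{2(\cosh\pi r-\cos\pi\theta)},\qquad \int P_\theta=1-\theta.$$
Define
$$w_\epsilon(\tau)=\exp\Big\{2\int P_{\theta_\epsilon}(\tau-r)\ln h(\lambda_\epsilon r)\,dr\Big\}.$$

**H2.** We have $|h^{(j)}|\le Ch$ for $j\le d$. For some $p\in(0,1)$ with $2p(\beta-1)<\beta$,
$$|\ln h(t)-\ln h(t')|\le C(1+|t-t'|^p).$$

**H3.** The function $h$ is even, and $-th'(t)/h(t)\to s\in(1/2,\infty]$ as $t\to\infty$.

For $\beta\le2$, every $p<1$ is allowed in H2.

**Theorem 1.2.** *Assume A, R, H1 and H2.*

*(i) If $\beta=1$ and $\lambda(\omega)\to\lambda_0\in(0,\infty)$, then*
$$\rho_\epsilon\sim M(\theta,\mu)B_\epsilon^{-2},\qquad \mu(d\tau)=\exp\Big\{2\int P_\theta(\tau-r)\ln h(\lambda_0r)\,dr\Big\}d\tau .$$

*(ii) If $\beta>1$ and H3 holds with $s<\infty$, then*
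$$\rho_\epsilon\sim M(\theta,\mu)\,h(\lambda_\epsilon)^{2(1-\theta_\epsilon)}B_\epsilon^{-2},\qquad \mu(d\tau)=\exp\Big\{-2s\int P_\theta(\tau-r)\ln|r|\,dr\Big\}d\tau .$$

*(iii) If $\beta>1$ and H3 holds with $s=\infty$, then*
$$\rho_\epsilon\sim M_0(\theta)\,B_\epsilon^{-2}\int w_\epsilon(\tau)\,d\tau .$$

*The constants are positive and finite.*

**Remark 1.** We have no closed form for these constants, but
$$\frac45\cdot\frac{2^{-1-\theta}}{\sin\pi\theta}\le M_0(\theta)\le\frac{2^{-1-\theta}}{\sin\pi\theta}.$$
Indeed, $f(i\theta)=\int e^{2\pi\theta v}\hat f(v)dv$, and $\operatorname{Re}\hat f$ and $\operatorname{Im}\hat f$ are observed independently. Constrain each of them by $\int e^{4\pi v}(\cdot)^2dv\le1/2$. Each then has linear minimax risk
$$\int\frac{e^{4\pi\theta v}}{1+2e^{4\pi v}}\,dv=\frac{2^{-2-\theta}}{\sin\pi\theta}.$$
The two linear estimators together have at most twice this risk on all of $\mathcal F$, which gives the upper bound. For a linear functional on a closed convex set in white noise, the affine minimax risk is at most $5/4$ times the minimax risk [5]. Independent, nearly least favorable priors on the two parts give the lower bound.

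**Remark 2.** In cases (ii) and (iii), no convolution estimator has the optimal rate. To see this, take a filter $\ell/A$ and the interval of length $1/\lambda_\epsilon$ ending at $\omega_\epsilon+\ln\lambda_\epsilon/(4\pi\lambda_\epsilon)$. If $|1-\ell|>1/2$ on a subset of positive measure, the maximal squared bias is at least $c\lambda_\epsilon^{\theta_\epsilon-1}B_\epsilon^{-2}$. Otherwise the variance obeys this bound, by (4) and (6) below. The risk in (ii) is of smaller order because $s>1/2$. In (iii), $h(t)\le C_S|t|^{-S}$ for every $S$, so $\int w_\epsilon$ decreases faster than any power of $\lambda_\epsilon$.

**Example 1.** Let $A=e^{-a_1|\omega|^\beta}$, $B=e^{b_1|\omega|^\beta}$ and $R=1$. Then
$$\theta_\epsilon=\theta=\frac{a_1}{a_1+b_1},\qquad B_\epsilon^{-2}=\epsilon^{2(1-\theta)},\qquad\lambda_\epsilon=\frac{\beta(a_1+b_1)^{1/\beta}}{2\pi}|\ln\epsilon|^{1-1/\beta}.$$
For $\beta>1$ and $h=(1+t^2)^{-s/2}$ with $s>1/2$, we get $\rho_\epsilon\sim M(\theta,\mu)(\epsilon\lambda_\epsilon^{-s})^{2(1-\theta)}$.

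**Example 2.** In Example 1 let $\beta>1$ and $h=\exp\{-c_1(1+t^2)^{p/2}\}$, with $p$ as in H2. Put $G=P_\theta*|\cdot|^p$. Laplace's method gives
$$\rho_\epsilon\sim M_0(\theta)\Big(\frac{\pi}{c_1G''(0)\lambda_\epsilon^p}\Big)^{1/2}\epsilon^{2(1-\theta)}\exp\{-2c_1G(0)\lambda_\epsilon^p\}.$$

### 1.3. Main results. Gaussian weight

In these examples the weight does not change the power $2(1-\theta)$ of $\epsilon$. A Gaussian weight does.

**Theorem 1.3.** *Let $R=1$, $A=e^{-\pi a_1\omega^2}$, $B=e^{\pi b_1\omega^2}$ and $h=e^{-\pi c_1t^2}$, with $a_1,b_1,c_1>0$. Put $l=a_1+b_1$. If $lc_1<1$, define*
$$\sigma=\arcsin\sqrt{lc_1},\qquad k=\frac{b_1}{l}\tan\sigma,\qquad\varphi=\arctan k .$$
*Then*
$$\rho_\epsilon\sim M_0\Big(1-\frac\varphi\sigma\Big)\Big(\frac{\pi}{2k\sigma|\ln\epsilon|}\Big)^{1/2}\epsilon^{2\varphi/\sigma}.$$
*If $lc_1\ge1$, then $\rho_\epsilon=0$ for every $\epsilon$.*

By concavity of the arctangent, $b_1/l<\varphi/\sigma<1$.

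**Example 3.** For $a_1=2b_1$ and $lc_1=3/4$,
$$\rho_\epsilon\sim M_0(1/2)\,\big(3\sqrt3/2\big)^{1/2}\,\epsilon\,|\ln\epsilon|^{-1/2}.$$
With the same $A$ and $B$, the weights of Examples 1 and 2 give $\epsilon^{2/3+o(1)}$.

Our regularity assumptions are stronger than those of [9]. For $\beta\ge1$, weights outside H2, such as exponentially decreasing ones, are not covered except in Theorem 1.3.

## 2. Proofs of theorems

The letters $C,c$ denote positive constants. Since the loss is convex, randomization does not lower the minimax risk, and we may add independent noise to the data.

By A, $\lambda(\omega)=\omega^{\beta-1+o(1)}$. Taylor's formula gives, for $|u|\le\omega_\epsilon/2$,
$$\begin{aligned}\ln\frac{A_\epsilon}{A(\omega_\epsilon+u)}&=2\pi\theta_\epsilon\lambda_\epsilon u+O(\lambda_\epsilon u^2/\omega_\epsilon),\\ \ln\frac{(B/A)(\omega_\epsilon+u)}{B_\epsilon/A_\epsilon}&=2\pi\lambda_\epsilon u+O(\lambda_\epsilon u^2/\omega_\epsilon).\end{aligned}\tag{4}$$
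Potter's bounds give
$$R(\omega+u)\le C(1+|u|)^{\alpha+1}R(\omega),\qquad\omega,u\in\mathbb R.\tag{5}$$
Finally, as $\omega\to\infty$,
$$\mathbf E|\widehat{h\zeta}(\omega)|^2=(|H|^2*R)(\omega)\sim\|h\|^2R(\omega),\qquad\int_{-\omega}^{\omega}\frac{R}{A^2}\sim\frac{R(\omega)}{2\pi\kappa(\omega)A^2(\omega)}.\tag{6}$$
The first relation follows from (5), H1 and dominated convergence. The second follows from l'Hôpital's rule, after $R$ is replaced by an equivalent smoothly varying function.

### 2.1. Proof of lower bound in Theorem 1.1

Following Pinsker, we use a Gaussian prior.

**Lemma 2.1.** *Let $x$ be Gaussian, and let $Y$ be a randomization of data that are jointly Gaussian with $x$. Let $r$ be the Bayes risk for these data. Then, for every $K>0$,*
$$\rho_\epsilon\ge r\Big(1-\frac{3}{4K}-K\,\mathbf P(x\notin Q)\Big).$$

*Proof.* The error $e$ of the posterior mean is centered Gaussian and independent of the data. It satisfies $\mathbf E\|e\|^2=r$ and $\mathbf E\|e\|^4\le3r^2$. By Anderson's inequality and $\min(y,Kr)\ge y-y^2/(4Kr)$, every estimator satisfies
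$$\mathbf E\min(\|x^*-x\|^2,Kr)\ge\mathbf E\min(\|e\|^2,Kr)\ge r-3r/(4K).$$
The event $x\notin Q$ contributes at most $Kr\,\mathbf P(x\notin Q)$ to the left side. ∎

Write $|\omega|=\omega_1-v/(2\pi\lambda_\epsilon)$ and $c_\theta=2(1+\theta)/(1-\theta)$. Since $\ln^2\omega_\epsilon=o(\lambda_\epsilon\omega_\epsilon)$, (2) and (4) give $B^{-2}(\omega_1)\sim z_\epsilon^{\theta_\epsilon-1}B_\epsilon^{-2}$. They also give, uniformly for bounded $v$,
$$\frac{B(\omega)}{B(\omega_1)}\to e^{-(1-\theta)v},\qquad\frac{\epsilon^2\|h\|^2R(\omega)}{A^2(\omega)}\sim\frac{\pi\lambda_\epsilon c_\theta e^{-2\theta v}}{B^{2}(\omega_1)}.\tag{7}$$

Fix $\delta\in(0,1)$, $T>0$ and $\beta<\beta'<\beta''<1$. Mollification with a Gevrey bump gives a compactly supported function $b$ such that
$$0\le b\le h,\qquad\|b\|^2\ge(1-\delta)\|h\|^2,\qquad|\hat b(u)|\le Ce^{-|u|^{\beta''}}.$$
Put $\Omega=\{\omega:0\le v\le T\}$ and $S=(1-\delta)(B(\omega_1)/B-1)1_\Omega$. Functions of $\omega$ will act as Fourier multipliers. Define the prior by
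$$a*x=\epsilon\, b\cdot(RS)^{1/2}\xi,$$
where $\xi$ is real white noise. With an independent white noise $\xi'$ we have
$$Y=\epsilon hR^{1/2}(\Gamma S^{1/2}\xi+\xi'),\qquad\Gamma=R^{-1/2}(b/h)R^{1/2}1_\Omega .$$
By Young's inequality,
$$\|\Gamma-(b/h)1_\Omega\|\le\int|\widehat{b/h}(u)|\sup_{\omega\in\Omega}\Big|\sqrt{R(\omega)/R(\omega+u)}-1\Big|\,du .$$
This tends to zero by (5) and dominated convergence, because $b/h$ is $C^d$ with compact support. Hence $\|\Gamma\|\le1+\delta$ for small $\epsilon$, and $Y$ is a randomization of the observation $(1+\delta)S^{1/2}\xi+\xi'$.

The increments of $\ln A$ and $\ln B$ over a step $u$ are bounded by $C(1+|u|^{\beta'})$. For fixed $u$ they tend to zero at infinity. Therefore
$$A^{-2}*|\hat b|^2\sim\|b\|^2A^{-2},\qquad (B/A)^2*|\hat b|^2\sim\|b\|^2(B/A)^2 .$$
By (7),
$$\limsup\mathbf E\|BX\|^2\le(1-\delta)c_\theta\int_0^\infty e^{-2v}(e^{(1-\theta)v}-1)\,dv=1-\delta .$$
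By Young's inequality again, the covariance operator of $BX$ has norm at most $C\sup_\Omega\epsilon^2RSB^2A^{-2}=O(\lambda_\epsilon)$, which tends to zero. Thus $\operatorname{Var}\|BX\|^2\to0$ and $\mathbf P(x\notin Q)\to0$.

The Bayes risk for the observation $(1+\delta)S^{1/2}\xi+\xi'$ is
$$r=\epsilon^2\int_\Omega\frac{RS}{1+(1+\delta)^2S}\,(A^{-2}*|\hat b|^2)\,d\omega .$$
Let $\epsilon\to0$, then $\delta\to0$ and $T\to\infty$. By (7), $rB^2(\omega_1)$ tends to
$$c_\theta\int_0^\infty e^{-2\theta v}(1-e^{-(1-\theta)v})\,dv=1/\theta .$$
Lemma 2.1 with $K\to\infty$ gives the lower bound. ∎

### 2.2. Proof of lower bound in Theorem 1.2

Let $n_\epsilon$ equal $1$, $h(\lambda_\epsilon)^{2(1-\theta_\epsilon)}$ and $\int w_\epsilon$ in cases (i), (ii) and (iii) respectively. Put $m_\epsilon=w_\epsilon/n_\epsilon$, and let $\mu=\delta_0$ in case (iii). The theorem asserts that $\rho_\epsilon\sim M(\theta,\mu)n_\epsilon B_\epsilon^{-2}$.

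**Lemma 2.2.** *In cases (i) and (ii), $m_\epsilon$ converges locally uniformly to the density of $\mu$, which is positive, continuous and bounded. In case (iii), $m_\epsilon\,d\tau\to\delta_0$ weakly. In all cases*
$$\lim_{T\to\infty}\limsup_{\epsilon\to0}\int_{|\tau|>T}m_\epsilon^{1/(1-\theta_\epsilon)}d\tau=0.\tag{8}$$

*Proof.* (i) The convergence follows by domination, and $h$ is bounded. Jensen's inequality gives
$$m_\epsilon^{1/(1-\theta_\epsilon)}\le(1-\theta_\epsilon)^{-1}P_{\theta_\epsilon}*h^2(\lambda_\epsilon\cdot),$$
which implies (8).

(ii) By H3, $\ln(h(\lambda_\epsilon r)/h(\lambda_\epsilon))$ tends to $-s\ln|r|$ and is bounded in modulus by $C|\ln|r||$. For fixed $s'\in(1/2,s)$ and small $\epsilon$, it is at most $-s'\ln(1+|r|)+C(1+\ln_+(1/|r|))$. This gives the convergence and the bound $m_\epsilon^{1/(1-\theta_\epsilon)}\le C(1+|\tau|)^{-2s'}$.

(iii) The function $w_\epsilon$ is even. For $\tau\ge\delta>0$,
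$$(\ln w_\epsilon)'(\tau)=2\int_0^\infty[P_{\theta_\epsilon}(\tau-r)-P_{\theta_\epsilon}(\tau+r)]\,\lambda_\epsilon(\ln h)'(\lambda_\epsilon r)\,dr .$$
The bracket is positive. It is at least $c_\delta$ for $r\in[\tau,\tau+\delta]$ and at most $Cr/\tau$ for $r\le1$.

Given $S$, choose $t_S$ so that $t(\ln h)'(t)\le-S$ for $t\ge t_S$. The range $r>t_S/\lambda_\epsilon$ contributes at most $-c'_\delta S/\tau$. The rest contributes at most $Ct_S^2/(\lambda_\epsilon\tau)$. Hence $\tau(\ln w_\epsilon)'(\tau)\le-S_\epsilon$ on $[\delta,\infty)$ for some $S_\epsilon\to\infty$.

It follows that $n_\epsilon\ge\delta w_\epsilon(2\delta)$ and $m_\epsilon(\tau)\le\delta^{-1}(2\delta/|\tau|)^{S_\epsilon}$ for $|\tau|\ge2\delta$. Both claims follow. ∎

We now pass to local coordinates. Put
$$D=\omega_\epsilon^{1/2},\qquad V=\omega_\epsilon^\eta,\qquad\text{where } p(\beta-1)<\eta<\beta/2 .$$
Then $V=o(\lambda_\epsilon D)$ and $V^2=o(\lambda_\epsilon\omega_\epsilon)$. By H2, $n_\epsilon\ge\exp(-C\lambda_\epsilon^p)$, so $e^{-cV}=o(n_\epsilon)$ for every $c>0$.

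For $\omega=\omega_\epsilon+v/\lambda_\epsilon>0$ define
$$\xi_x(v)=\sqrt{\frac2{\lambda_\epsilon}}\,\frac{B_\epsilon}{A_\epsilon}A(\omega)X(\omega),\qquad L(v)=\frac{A_\epsilon}{A(\omega)},\qquad K(v)=\frac{B(\omega)}{B_\epsilon}L(v).$$
Then
$$\|BX\|^2=\int K^2|\xi_x|^2dv,\qquad B_\epsilon^2\|x\|^2=\int L^2|\xi_x|^2dv.\tag{9}$$
By (4), uniformly in the indicated ranges,
$$K\sim e^{2\pi v},\quad L\sim e^{2\pi\theta_\epsilon v}\qquad(|v|\le V),\tag{10}$$
$$K=e^{2\pi v(1+o(1))},\quad L=e^{2\pi v(\theta+o(1))}\qquad(|v|\le2\lambda_\epsilon D).\tag{11}$$

Fix an even Gevrey function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Choose it so that its inverse transform $\check\chi$ and the first $d$ derivatives of $\check\chi$ are $O(e^{-|t|^{p'}})$ for some $p'\in(p,1)$. For complex $q\in L_2$, let $\Pi q$ be the real function whose transform at positive frequencies is
$$\widehat{\Pi q}(\omega_\epsilon+v/\lambda_\epsilon)=\sqrt{\lambda_\epsilon/2}\;\chi\big(v/(\lambda_\epsilon D)\big)\,\hat q(v).$$
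Put $h_\epsilon(\tau)=h(\lambda_\epsilon\tau)$.

**Lemma 2.3.** *For either choice of sign, uniformly in $q$,*
$$\int R^{\pm1}\big|\widehat{h^{\pm1}\Pi q}\big|^2d\omega\le(1+o(1))R^{\pm1}(\omega_\epsilon)\|h_\epsilon^{\pm1}q\|^2 .$$

*Proof.* Let $e=h^{\pm1}$ and $q_1(t)=\lambda_\epsilon^{-1/2}e(t)q(t/\lambda_\epsilon)$, so that $\|q_1\|=\|h_\epsilon^{\pm1}q\|$. Then $e\,\Pi q=\sqrt2\operatorname{Re}(e^{-2\pi i\omega_\epsilon t}g)$, where
$$g(t)=\int D\check\chi(D(t-t'))\frac{e(t)}{e(t')}q_1(t')\,dt' .$$
By H2, $|e(t)/e(t')-1|\le C|t-t'|\exp(C|t-t'|^p)$. Young's inequality, $|\chi|\le1$ and H2 give
$$\|g\|\le(1+C/D)\|q_1\|,\qquad\|g^{(d)}\|\le CD^d\|q_1\| .$$
Split $\hat g(u)$ at $|u|=\delta\omega_\epsilon$, with $\delta<1$. The inner part produces two disjoint bands, and its squared weighted norm is at most $\sup_{|u|\le\delta\omega_\epsilon}R^{\pm1}(\omega_\epsilon+u)\|g\|^2$. By (5), that of the outer part is at most
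$$CR^{\pm1}(\omega_\epsilon)(\delta\omega_\epsilon)^{\alpha+1-2d}D^{2d}\|q_1\|^2=o(R^{\pm1}(\omega_\epsilon))\|q_1\|^2 .$$
Apply the triangle inequality and let $\delta\to0$. ∎

Consider next a Gaussian shift problem with finitely many parameters and squared Hilbert norm loss. Let $J$ be the real Gram matrix of the whitened signals, and $G$ that of the estimated vectors. The experiment is equivalent to $N(J^{1/2}e_j,I)$, where $e_j$ are the coordinate vectors. Estimators may be taken in the convex hull of the estimated vectors. The minimax risk is therefore a continuous function $r(J,G)$. By randomization, it is nonincreasing in $J$.

**Lemma 2.4.** *Let $\mu$ be $\delta_0$ or have a bounded density, and let $M'<M(\theta,\mu)$. There are finitely many $f_j\in\mathcal H$, with compact spectra and $\|f_j(\cdot+i)\|<1$, on which the minimax risk in (3) exceeds $M'$. This inequality persists under small perturbations in $\mathcal H$.*

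*Proof.* Take $M''\in(M',M(\theta,\mu))$. For $f\in\mathcal F$, consider the estimators with risk at most $M''$ both at $0$ and at $f$. They form a bounded convex subset of $L_2(\mathbf P_0;L_2(\mu))$. It is closed by Fatou's lemma, since all the laws in (3) are equivalent. So it is weakly compact.

These sets have empty intersection, so finitely many of them have empty intersection. This gives a finite set with minimax risk at least $M''$. Both Gram matrices are continuous in the norm of $\mathcal H$. We may therefore truncate the spectra and shrink the functions slightly. ∎

Let $\mathcal E$ be an outer function in the strip with $|\mathcal E(\tau)|=h_\epsilon(\tau)$ and $|\mathcal E(\tau+i)|=1$. That is, $\mathcal E$ is analytic and $\ln|\mathcal E(\cdot+iy)|=P_y*\ln h_\epsilon$. In particular,
$$|\mathcal E(\tau+i\theta_\epsilon)|^2=w_\epsilon(\tau).$$
By reflection, $\mathcal E$ extends analytically to $0<\operatorname{Im}z<2$. Condition H2 gives
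$$\big|\ln|\mathcal E(\tau+iy)|\big|\le C\lambda_\epsilon^p(1+|\tau|),\qquad0\le y\le3/2.\tag{12}$$

Take the $f_j$ of Lemma 2.4 and multiply them by $\exp(-\delta z^{2N})$, keeping the notation. Choose the integer $N$ so large that $\lambda_\epsilon^{2Np/(2N-1)}=o(V)$. Then choose $\delta$ so small that the risk and norm inequalities of the lemma remain valid. Define $x_j$ by
$$a*x_j=(A_\epsilon/B_\epsilon)\,\Pi(\mathcal Ef_j).$$

Let $f$ be a fixed real linear combination of the $f_j$, let $x$ be the same combination of the $x_j$, and put $q=\mathcal Ef$. Then $\xi_x=\chi(v/(\lambda_\epsilon D))\hat q$. By (12) and the choice of $N$, $\|q(\cdot+iy)\|\le e^{o(V)}$ for $0\le y\le3/2$. The Paley–Wiener theorem gives
$$\int(1+e^{6\pi v})|\hat q|^2dv\le e^{o(V)} .$$
By (11), the range $|v|>V$ thus contributes $O(e^{-cV})$ to both integrals in (9). The same is true for the integrals of $e^{4\pi v}|\hat q|^2$ and $e^{4\pi\theta_\epsilon v}|\hat q|^2$. Now (10) and Lemma 2.2 yield
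$$\|BX\|^2\to\|f(\cdot+i)\|^2,\qquad\frac{B_\epsilon^2\|x\|^2}{n_\epsilon}\to\int|f(\tau+i\theta)|^2\mu(d\tau).$$
For the tails in the second limit we used the decay of $f$, (8), and $m_\epsilon\le1+m_\epsilon^{1/(1-\theta_\epsilon)}$. So $x_j\in Q$ for small $\epsilon$, and the normalized loss matrices converge.

By (2) and Lemma 2.3, the squared norm of the whitened signal is
$$\epsilon^{-2}\int R^{-1}\big|\widehat{(a*x)/h}\big|^2d\omega\le(1+o(1))\|f\|^2 .$$
The monotonicity and continuity of $r(J,G)$ give $\liminf\rho_\epsilon B_\epsilon^2/n_\epsilon\ge M'$. Finally, $M(\theta,\mu)>0$, because two equivalent laws cannot be distinguished without error. ∎

### 2.3. Proof of Theorem 1.3. Reduction and lower bound

Let $lc_1<1$. We diagonalize the noise and the constraint simultaneously. The transform that does this is the classical expansion in parabolic cylinder functions, and we derive the facts needed.

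Write $BX=v_0+iv_1$, with $v_0$ real and even and $v_1$ real and odd. The two parities are observed independently. Fix $j\in\{0,1\}$ and put $n=j+1/2$.

Test $Y$ against $(z-l)^{-n}t^je^{-\pi t^2/(z-l)}$, $z>l$. These functions are total in their parity. The resulting statistics have means $\int v_j\,\omega^je^{-\pi z\omega^2}d\omega$ and covariances
$$\epsilon^2\Gamma(n)\pi^{-n}\big[z+z'-2l+2c_1(z-l)(z'-l)\big]^{-n}.$$
Put $z_0=l\cot\sigma$ and $z=z_0\cot\vartheta$. The bracket becomes
$$z_0\,\frac{\sin(\vartheta+\vartheta'+2\sigma)}{\sin\vartheta\sin\vartheta'} .$$
Pass unitarily to the variable $y=(2\pi z_0)^{1/2}\omega$, so that $B^{-1}=e^{-ky^2/2}$. Define
$$e_\vartheta(y)=(\sin\vartheta)^{-n}y^je^{-y^2\cot\vartheta/2},\qquad0<\vartheta<\pi/2 .$$
Then $\langle e_\vartheta,e_{\vartheta'}\rangle=2^n\Gamma(n)\sin^{-n}(\vartheta+\vartheta')$. After normalization, the data are indexed by $0<\vartheta<\pi/2-\sigma$. They have means $\langle v_j,e_\vartheta\rangle$ and covariances $\epsilon^22^n\Gamma(n)\sin^{-n}(\vartheta+\vartheta'+2\sigma)$.

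The Mellin–Barnes formula [12, 5.13.2] states that, for $0<S<\pi$,
$$\frac{2^n\Gamma(n)}{\sin^nS}=2\pi\int e^{Su}\nu(u)\,du,\qquad\nu(u)=\frac{2^{2n-3}}{\pi^2}e^{-\pi u/2}\Big|\Gamma\Big(\frac{n+iu}2\Big)\Big|^2 .$$
So $Ue_\vartheta=\sqrt{2\pi\nu}\,e^{\vartheta u}$ defines an isometry from the functions of parity $j$ into $L_2(du)$. By uniqueness of the Laplace transform, $U$ is onto. For the same reason, the $Ue_\vartheta$ with $\vartheta<\pi/2-\sigma$ are total in $L_2((1+e^{2\sigma u})du)$. Comparing means and covariances, we find that (1) is equivalent to
$$dZ_j(u)=f_j(u)\,du+\epsilon e^{\sigma u}dW_j(u),\qquad f_j=Uv_j,\qquad\|f_0\|^2+\|f_1\|^2\le1.\tag{13}$$
The quantities to be estimated are $\Lambda f_j$, $j=0,1$, where $\Lambda=e^{-ky^2/2}U^{-1}$.

**Lemma 2.5.** *There is a continuous family $t_u\in L_2(dy)$, bounded for $u\le1$, such that $\Lambda f=\int f(u)t_u\,du$ for compactly supported $f$. As $u\to\infty$ with $u-u'$ bounded,*
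$$\langle t_u,t_{u'}\rangle\sim(8\pi ku)^{-1/2}e^{-\varphi(u+u')}.\tag{14}$$

*Proof.* Let $\psi_u$ be the solution of $\psi''+y^2\psi=2u\psi$ of parity $j$ with $\psi^{(j)}(0)=1$. Sonin's function $\psi^2+\psi'^2/(y^2-2u)$ is nonincreasing where $y>0$ and $y^2>2u$. Hence $\psi_u$ is bounded and $\psi_u'=O(1+|y|)$, locally uniformly in $u$.

We have $2\partial_\vartheta e_\vartheta=e_\vartheta''+y^2e_\vartheta$. Integrating by parts and evaluating the limit $\vartheta\to0$, we get $\int\psi_ue_\vartheta\,dy=\sqrt{2\pi}e^{\vartheta u}$. For compactly supported $f$, the functions $U^{-1}f$ and $\int f\sqrt\nu\,\psi_u\,du$ therefore have the same integrals against all $e_\vartheta$, and so they coincide. Thus we may take
$$t_u=e^{-ky^2/2}\sqrt{\nu(u)}\,\psi_u .$$

Let $u\to+\infty$. Sonin's function gives $(2u)^{j/2}|\psi_{-u}|\le1$. Variation of constants then gives
$$(2u)^{j/2}\psi_{-u}(y)=\cos(\sqrt{2u}\,y-j\pi/2)+o(1)$$
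locally uniformly in $y$. By Stirling's formula, $\nu(-u)\sim\pi^{-1}(2u)^{j-1/2}$. Consequently, for bounded $u-u'$,
$$\langle t_{-u},t_{-u'}\rangle\sim(8\pi ku)^{-1/2}.\tag{15}$$

To pass from $-u$ to $u$, compute
$$\langle\Lambda Ue_\vartheta,\Lambda Ue_{\vartheta'}\rangle=2^n\Gamma(n)\Big[\frac{\sin(\vartheta+\vartheta'-\varphi)}{\cos\varphi}+k\cos(\vartheta-\vartheta')\Big]^{-n}.$$
For angles in $(\varphi,\pi/2)$, this expression is unchanged when both are transformed by $\vartheta\mapsto\pi/2+\varphi-\vartheta$. Since $\nu(-u)=e^{\pi u}\nu(u)$, this transformation acts on $Ue_\vartheta$ as $f(u)\mapsto e^{\varphi u}f(-u)$. The latter map thus preserves $\|\Lambda f\|$ on the span of these $Ue_\vartheta$, which is dense in $L_2((1+e^{-2\varphi u})du)$. So it preserves $\|\Lambda f\|$ for all compactly supported $f$, and
$$\langle t_u,t_{u'}\rangle=e^{-\varphi(u+u')}\langle t_{-u},t_{-u'}\rangle .$$
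Together with (15), this proves (14). ∎

Put
$$u_\epsilon=|\ln\epsilon|/\sigma,\qquad N_\epsilon=(8\pi ku_\epsilon)^{-1/2}\epsilon^{2\varphi/\sigma},\qquad\theta_*=1-\varphi/\sigma .$$
The theorem asserts that $\rho_\epsilon\sim(2\pi/\sigma)M_0(\theta_*)N_\epsilon$. Fix $T$ and let $I=[u_\epsilon-T,u_\epsilon+T]$. By (14), $\|t_{u_\epsilon}\|^2\sim N_\epsilon$ in each parity, and uniformly for $\|f_j\|\le1$,
$$\Big\|\Lambda(f_j1_I)-t_{u_\epsilon}\int_Ie^{-\varphi(u-u_\epsilon)}f_j\,du\Big\|=o(N_\epsilon^{1/2}).\tag{16}$$
Define $f$ by
$$\hat f(v)=(2\pi/\sigma)^{1/2}e^{-2\pi v}\big((f_0+if_1)1_I\big)(u_\epsilon+2\pi v/\sigma).$$
The data (13) on $I$ are equivalent to (3), with $f$ ranging over the elements of $\mathcal F$ whose spectrum lies in $|v|\le\sigma T/(2\pi)$. Moreover,
$$\int_Ie^{-\varphi(u-u_\epsilon)}(f_0+if_1)\,du=(2\pi/\sigma)^{1/2}f(i\theta_*).\tag{17}$$

For the lower bound, restrict to $f_j$ supported in $I$, and project any estimator on $t_{u_\epsilon}$ in each parity. By (16), (17) and Lemma 2.4, letting $T\to\infty$ gives $\liminf\rho_\epsilon/N_\epsilon\ge(2\pi/\sigma)M_0(\theta_*)$. ∎

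### 2.4. Proof of Theorem 1.1. Upper bound

The squared bias of the filter is at most $B^{-2}(\omega_1)$ on $Q$. By (6) and (7), the frequencies with $v>T$ contribute at most $Ce^{-2\theta T}B^{-2}(\omega_1)$ to the variance for small $\epsilon$. Hence the variance is equivalent to
$$B^{-2}(\omega_1)\,c_\theta\int_0^\infty e^{-2\theta v}(1-e^{-(1-\theta)v})^2dv=\frac{1-\theta}\theta B^{-2}(\omega_1).$$
The two terms add up to $\theta^{-1}B^{-2}(\omega_1)$. ∎

### 2.5. Proof of Theorem 1.2. Upper bound

The function $(a*x)/h$ need not be square integrable, so we have to work on a class larger than $\mathcal F$. Let $\mathcal F'$ consist of the $f$ such that $\|f(\cdot+i)\|\le1$ and $fe^{-\delta z^2}\in\mathcal H$ for all $\delta>0$.

**Lemma 2.6.** *We have $M(\theta,\mu)<\infty$. There are estimators $f^*$ in model (3) such that*
$$\sup_{f\in\mathcal F'}\mathbf E\int|f^*(\tau)-f(\tau+i\theta_\epsilon)|^2m_\epsilon(\tau)\,d\tau\le M(\theta,\mu)+o(1).$$

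*Proof.* We use Cauchy's formula with a damping factor, as in Carleman [2]. For real $u$ and $z=\tau+iy$, with $y$ in a compact subset of $(0,1)$, put
$$\tilde f_u(z)=\int\frac{\exp\{-(r-z)^2+iu(r-z)\}}{2\pi i(r-z)}\,dZ(r).$$
Its bias is the corresponding integral of $f$ over $\mathbb R+i$. Hence
$$\mathbf E|\tilde f_u(z)-f(z)|^2\le Ce^{2uy}+Ce^{-2u(1-y)}\int e^{-(r-\tau)^2}|f(r+i)|^2dr.\tag{18}$$
Differentiating the kernel shows in the same way that $\mathbf E|(\tilde f_0-f)'(z)|^2\le C$.

Fix $\delta>0$. For $|\tau|>T$ set $f^*(\tau)=\tilde f_{u(\tau)}(\tau+i\theta_\epsilon)$, where $u(\tau)$ solves $m_\epsilon(\tau)e^{-2u(1-\theta_\epsilon)}=\delta$. By (18), the risk on this set is at most
$$C\delta+C\delta^{-\theta_\epsilon/(1-\theta_\epsilon)}\int_{|\tau|>T}m_\epsilon^{1/(1-\theta_\epsilon)}d\tau .$$
By (8), we can fix $T$ so that this is at most $2C\delta$ for small $\epsilon$.

The same construction on the whole line, with $\theta$ and the limit density, shows that $M(\theta,\mu)<\infty$. The integral involved is finite by (8) and Fatou's lemma. For $\mu=\delta_0$, finiteness follows directly from (18).

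For $|\tau|\le T$, use the window $g(z)=\exp\{-\delta'(z^2+1)\}$. It satisfies $|g|\le1$ in the strip, so $gf\in\mathcal F$. With an independent copy $W'$ of $W$, the process $g\,dZ+\sqrt{1-g^2}\,dW'$ is an observation (3) of $gf$. Apply a nearly minimax estimator to it and divide by $g(\tau+i\theta)$. For small $\delta'$ this gives $f^\circ$ with
$$\sup_{f\in\mathcal F'}\mathbf E\int_{-T}^T|f^\circ(\tau)-f(\tau+i\theta)|^2\mu(d\tau)\le M(\theta,\mu)+\delta .$$
Let $\tau'=\tau$ in cases (i) and (ii), and $\tau'=0$ in case (iii). Set
$$f^*(\tau)=f^\circ(\tau')+\tilde f_0(\tau+i\theta_\epsilon)-\tilde f_0(\tau'+i\theta).$$
The errors of $f^*(\tau)$ and $f^\circ(\tau')$ differ by a term with second moment at most $C(|\tau-\tau'|^2+|\theta_\epsilon-\theta|^2)$. By Lemma 2.2, the risk on $[-T,T]$ is at most $M(\theta,\mu)+\delta+o(1)$. Let $\delta\to0$ slowly. ∎

Let $\Pi^*$ be the adjoint of $\Pi$ for the real inner products. The statistic $(B_\epsilon/A_\epsilon)\Pi^*Y$ has mean $q$, where $\hat q=\chi(v/(\lambda_\epsilon D))\xi_x$. By (2) and Lemma 2.3, its covariance is at most $1+o(1)$ times that of $h_\epsilon\,dW$.

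For $|v|\le2\lambda_\epsilon D$ we have $K(v)\ge(1-o(1))e^{2\pi v}$. For $\beta>1$ this holds because $\ln(B/A)$ is eventually convex. For $\beta=1$ it holds because $\lambda'(\omega)=o(1/\omega)$. By (9), $\|q(\cdot+i)\|\le1+o(1)$ uniformly on $Q$.

Divide the statistic by a suitable $c_\epsilon\to1$, add independent noise to make the noise equal to $h_\epsilon\,dW$, and divide by $\mathcal E$. Since $|h_\epsilon/\mathcal E|=1$ on the real line, we obtain model (3) with $f=q/(c_\epsilon\mathcal E)$. By (12), $f\in\mathcal F'$. By Lemma 2.6, the function $q^*=c_\epsilon\mathcal E(\cdot+i\theta_\epsilon)f^*$ satisfies
$$\sup_{x\in Q}\mathbf E\|q^*-q(\cdot+i\theta_\epsilon)\|^2\le n_\epsilon(M(\theta,\mu)+o(1)).$$

We estimate $\xi_x$ separately on three ranges, with the loss $\int L^2|\xi^*-\xi_x|^2$ from (9).

- For $|v|\le V$, take $\xi^*=e^{-2\pi\theta_\epsilon v}\widehat{q^*}$. By (10), the risk is at most $n_\epsilon(M(\theta,\mu)+o(1))$.
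- For $v>V$, take $\xi^*=0$. The loss is at most $B_\epsilon^2B^{-2}(\omega_\epsilon+V/\lambda_\epsilon)\le e^{-cV}$.
- For $v<-V$, estimate $X$ by $\hat Y/A$. By (2) and (6), the risk is at most $CL^2(-V)/\lambda_\epsilon\le e^{-cV}$.

Since $e^{-cV}=o(n_\epsilon)$, the upper bound follows. ∎

### 2.6. Proof of Theorem 1.3. Upper bound

Let $lc_1<1$, and split $f_j$ in (13) into its parts below, inside and above $I$.

Below $I$, apply $\Lambda$ to the data. This estimator is unbiased, and by Lemma 2.5 its variance is
$$\epsilon^2\int_{-\infty}^{u_\epsilon-T}e^{2\sigma u}\|t_u\|^2du\le(Ce^{-2(\sigma-\varphi)T}+o(1))N_\epsilon .$$
Above $I$, use the zero estimator. Its loss is at most
$$\int_{u_\epsilon+T}^\infty\|t_u\|^2du\le Ce^{-2\varphi T}N_\epsilon .$$
Inside $I$, use a nearly minimax estimator of $f(i\theta_*)$. By (16) and (17), the total risk for the two parities is at most $((2\pi/\sigma)M_0(\theta_*)+o(1))N_\epsilon$. Minkowski's inequality and $T\to\infty$ give the upper bound.

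Now let $lc_1\ge1$. The Cowling–Price theorem [4] states that in this case $e^{\pi c_1t^2}g\in L_2$ and $e^{\pi l\omega^2}\hat g\in L_2$ imply $g=0$. A pair $(v,w)$ orthogonal to all pairs $((A/B)\hat\phi,h\phi)$, $\phi\in L_2$, yields such a function, namely $g=-hw$ with $\hat g=(A/B)v$. These pairs are therefore dense. Approximating $(\hat\psi/B,0)$ by them, we see that each functional $\langle x,\psi\rangle$ can be estimated by some $\langle Y,\phi\rangle$ with arbitrarily small maximal risk.

Take the estimator $A^{-1}\hat Y1_{[-T,T]}$. Its squared bias is at most $B^{-2}(T)$, and its noise has finite second moment and does not depend on $x$. Replace its first $N$ coordinates in an orthonormal basis by the estimators just obtained. Letting their risks tend to zero, then $N\to\infty$ and $T\to\infty$, gives $\rho_\epsilon=0$. ∎

## References

1. C. Butucea and A.B. Tsybakov, Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.
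2. T. Carleman, *Les fonctions quasi analytiques*. Gauthier-Villars (1926).
3. L. Cavalier, Yu. Golubev, O. Lepski and A. Tsybakov, Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory Probab. Appl.* **48** (2004) 426–446.
4. M. Cowling and J.F. Price, Generalisations of Heisenberg's inequality. *Lecture Notes in Math.* **992** (1983) 443–449.
5. D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238–270.
6. H. Dym and H.P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press (1976).
7. M.S. Ermakov, Minimax estimation of the solution of ill-posed convolution type problem. *Problems Inform. Transmission* **25** (1989) 191–200.
8. M.S. Ermakov, Asymptotically minimax and Bayes estimation in a deconvolution problem. *Inverse Problems* **19** (2003) 1339–1359.
9. M. Ermakov, Minimax and Bayes estimation in deconvolution problem. *ESAIM: PS* **12** (2008) 327–344.
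10. G. Golubev and R. Khasminskii, A statistical approach to the Cauchy problem for the Laplace equation. *IMS Lecture Notes Monogr. Ser.* **36** (2001) 419–433.
11. C. Lacour, Rates of convergence for nonparametric deconvolution. arXiv:math/0611692.
12. F.W.J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*. Cambridge University Press (2010).
13. M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** (1980) 120–133.
14. A.B. Tsybakov, On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I* **330** (2000) 835–840.
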